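# The exact order of the tracking error for Langevin recursions with stationary data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare stochastic gradient Langevin dynamics with the unadjusted Langevin algorithm driven by the same Gaussian noise. The stochastic gradients are assumed square-integrable, Lipschitz in the parameter and strongly monotone outside a ball. The Langevin flow is assumed to contract in mean square, which then holds for every convex potential.

For every stationary data stream and all small step sizes $\lambda$, the long-run mean-square distance between the two schemes is bounded above and below by constant multiples of one explicit covariance series. No mixing is required. Summable covariances give the $L^2$ rate $\sqrt\lambda$ uniformly in time, which sharpens a theorem of Barkhagen et al. If sample means of the gradient are only known to have variance $O(1/n)$, the long-run rate is $\sqrt{\lambda\ln(1/\lambda)}$, and an example attains it along a sequence of step sizes. We also characterize the streams whose error has the smallest possible order, $\lambda$.

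## 1 Introduction

Let $U:\mathbb R^d\to\mathbb R$ be continuously differentiable with gradient $h$, and consider the target law
$$\pi(dx):=e^{-U(x)}dx\Big/\int_{\mathbb R^d}e^{-U(y)}dy .$$
The unadjusted Langevin algorithm samples approximately from $\pi$ using $h$. Its stochastic gradient version replaces $h$ by unbiased estimates computed from a data stream. We call the distance between the two recursions the tracking error.

Barkhagen, Chau, Moulines, Rásonyi, Sabanis and Zhang [1, Theorem 2.5] bound this error in $L^2$ by $C\sqrt\lambda|\ln\lambda|^{3/2}$, for strongly monotone estimates and conditionally $L$-mixing data. Under weaker monotonicity assumptions, we determine its long-run order for each stationary stream. This replaces their sufficient condition on the data by a necessary and sufficient one.

## 2 Main results

We write $\|\cdot\|_2$ for the $L^2(P)$ norm, $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm and $W_2$ for the Wasserstein distance. The closed ball of radius $r$ about the origin is $\mathbb B(r)$. Positive constants $c,C$ never depend on $\lambda$ or on time.

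Let $X_t$, $t\in\mathbb Z$, be a strictly stationary process in $\mathbb R^m$. Let $\xi_t$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\theta_0\in L^2$. These three objects are independent. For a measurable $H$ with $EH(\theta,X_0)=h(\theta)$, consider
$$\theta_{t+1}:=\theta_t-\lambda H(\theta_t,X_{t+1})+\sqrt{2\lambda}\,\xi_{t+1},\tag{1}$$
$$\bar\theta_{t+1}:=\bar\theta_t-\lambda h(\bar\theta_t)+\sqrt{2\lambda}\,\xi_{t+1},\qquad\bar\theta_0:=\theta_0 .\tag{2}$$

**Assumption 2.1.** $H(0,X_0)\in L^2$, and $H(\cdot,x)$ is $L$-Lipschitz for every $x$.

**Assumption 2.2.** There are $a>0$ and $R\ge0$ such that, for every $x$,
$$\langle\theta-\theta',H(\theta,x)-H(\theta',x)\rangle\ge a|\theta-\theta'|^2\tag{3}$$
whenever the segment $[\theta,\theta']$ avoids $\{y:|y|<R\}$.

No continuity in $x$ is required, and no monotonicity inside the ball. Note that $a\le L$. Let $\phi_u(y)$ be the solution, started at $y$, of
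$$dY_u=-h(Y_u)\,du+\sqrt2\,dB_u .\tag{4}$$

**Assumption 2.3.** There are $u_0>0$ and $\varrho<1$ with $\|\phi_{u_0}(y)-\phi_{u_0}(y')\|_2\le\varrho|y-y'|$ for all $y,y'$.

This condition concerns $U$ alone. Under the first two assumptions it holds whenever $U$ is convex, in particular when $R=0$. It also holds for some non-convex $U$; see Example 5.1.

Put $\eta_t(\theta):=H(\theta,X_t)-h(\theta)$ and $\sigma^2:=E\|\eta_0\|_\pi^2$. We suppose $\sigma>0$, since otherwise (1) and (2) coincide. Let $Y^\pi_u$, $u\in\mathbb R$, be a stationary solution of (4), independent of $X$. Define
$$\mathcal E(\lambda):=\limsup_{t\to\infty}\|\theta_t-\bar\theta_t\|_2,\qquad V(\lambda):=\lambda\sum_{k\in\mathbb Z}e^{-\lambda|k|}E\langle\eta_0(Y^\pi_0),\eta_k(Y^\pi_{\lambda k})\rangle .\tag{5}$$

**Example 2.4.** For independent data only the term $k=0$ survives, so $V(\lambda)=\sigma^2\lambda$. If $d=1$, $H(\theta,x)=\theta+x$ and the data are also standard Gaussian, then $V(\lambda)=\lambda$. In that case $\mathcal E(\lambda)^2=\lambda/(2-\lambda)$, by [1, Example 2.4].

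**Theorem 2.5.** *Let Assumptions 2.1–2.3 hold. There are $c,C,\lambda_0>0$, depending only on $H$ and the law of $X_0$, such that for $0<\lambda\le\lambda_0$,*
$$c\sqrt{V(\lambda)}\le\mathcal E(\lambda)\le C\sqrt{V(\lambda)} .\tag{6}$$
*Moreover, for all $t\in\mathbb N$,*
$$\|\theta_t-\bar\theta_t\|_2\le C\sqrt{V(\lambda)}+Ce^{-c\lambda t}W_2(\mathrm{Law}(\theta_0),\pi).\tag{7}$$
*If $\mathrm{Law}(\theta_0)\le M\pi$, then $\sup_t\|\theta_t-\bar\theta_t\|_2\le C\sqrt{MV(\lambda)}$.*

The constants are the same for all streams with a given one-dimensional marginal. In particular, $\mathcal E(\lambda)=O(\sqrt\lambda)$ if and only if $V(\lambda)=O(\lambda)$. The next theorem is uniform in time for every $\theta_0\in L^2$.

**Theorem 2.6.** *Let Assumptions 2.1–2.3 hold. Suppose that, for all $\theta,\theta'$ and $k\ge0$,*
$$|E\langle\eta_0(\theta),\eta_k(\theta')\rangle|\le c_k(1+|\theta|)(1+|\theta'|),\qquad\Gamma:=c_0+2\sum_{k\ge1}c_k<\infty .\tag{8}$$

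*(a) There is $C^\circ$ such that $\sup_t\|\theta_t-\bar\theta_t\|_2\le C^\circ\sqrt\lambda$ for $\lambda\le\lambda_0$.*

*(b) If $R=0$ and (8) holds without the factor $(1+|\theta|)(1+|\theta'|)$, then for $\lambda\le a/L^2$,*
$$\sup_t\|\theta_t-\bar\theta_t\|_2\le\frac5a\sqrt{L\Gamma\lambda}.$$

Theorem 2.5 of [1] is proved there for a constant monotonicity modulus. Its hypotheses imply those of (b), by Lemma 3.4.

We next relate $V$ to the accuracy of sample means at a fixed parameter. Set
$$\bar\eta_n:=\frac1n\sum_{t=1}^n\eta_t,\qquad v(n):=E\|\bar\eta_n\|_\pi^2,\qquad v_1(n):=v(n)+E\|\nabla\bar\eta_n\|_\pi^2,$$
where the Jacobian carries the Frobenius norm.

**Corollary 2.7.** *Let Assumptions 2.1–2.3 hold and let $\lambda\le\lambda_0$.*

*(a) $\mathcal E(\lambda)\to0$ as $\lambda\to0$ if and only if $v(n)\to0$. This holds for every ergodic stream.*

*(b) $\mathcal E(\lambda)^2\le C\lambda\sum_{n\le1/\lambda}v(n)$. Thus $v(n)=O(1/n)$ implies $\mathcal E(\lambda)=O(\sqrt{\lambda\ln(1/\lambda)})$. Conversely, $\mathcal E(\lambda)=O(\sqrt\lambda)$ implies $v(n)=O(n^{-1}\ln n)$.*

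*(c) $c\lambda^2\le\mathcal E(\lambda)^2\le C\lambda^2\sum_{n\le1/\lambda}nv_1(n)$. Moreover, $\mathcal E(\lambda)=O(\lambda)$ if and only if $v_1(n)=O(n^{-2})$.*

*(d) Suppose that $\eta_0$ lies almost surely in a fixed finite-dimensional space of Lipschitz functions, and let $0<\delta\le2$. Then $\mathcal E(\lambda)^2=O(\lambda^\delta)$ if and only if $v(n)=O(n^{-\delta})$.*

The logarithm in the rate given by (b) cannot be removed.

**Theorem 2.8.** *There is an example with $d=1$, $m=3$ and $U(\theta)=\theta^2/2$ in which $H$ is jointly Lipschitz, Assumption 2.2 holds with $R=0$, and $X$ is a causal function of an i.i.d. sequence with all moments finite, such that*
$$\sup_{n,\theta}\frac1n\mathrm{Var}\Big(\sum_{t=1}^nH(\theta,X_t)\Big)<\infty\qquad\text{and}\qquad\limsup_{\lambda\to0}\frac{\mathcal E(\lambda)}{\sqrt{\lambda\ln(1/\lambda)}}>0 .$$

**Remark 2.9.** The published version of [1] obtains the rate $\lambda^{1/2-1/p}$ for even $p\ge4$, under conditional $L$-mixing of all orders [2, Theorem 3.5]. Chau et al. [3] obtain a logarithm-free rate $\sqrt\lambda$ in $W_1$ for dissipative non-convex potentials, again under conditional $L$-mixing. Zheng and Lamperski [14] treat constrained problems with $L$-mixing data. The main novelty here is therefore the two-sided estimate (6) without mixing, together with its consequences.

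For independent data and strongly convex potentials, Paulin and Whalley [10] prove a $W_2$ bias of order $\lambda$ under a fourth-moment condition. Such a bound compares laws and does not control the distance between (1) and (2). Our results do not improve it. Nor do they cover all the potentials allowed in [3].

**Remark 2.10.** Several ingredients are borrowed. Restarting an averaged process on blocks of length about $1/\lambda$ comes from [1]. Absorbing a discounted noise sum into the state is the perturbed-state method [7]. Necessary and sufficient noise conditions for decreasing-gain stochastic approximation appear in [4]. Spectral variance formulas for reversible processes go back to [6], and the criterion for bounded partial sums used in Corollary 2.7(c) goes back to [12]. First-order $W_2$ accuracy of (2) for strongly convex $U$ with a merely Lipschitz gradient is proved in [11]; Lemma 4.3 contains the related pathwise estimate that we need.

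## 3 Spectral description of the data stream

Throughout this section $\lambda\le1/2$. The diffusion (4) is reversible for $\pi$. Its generator $\mathcal L$ is self-adjoint in $L^2(\pi)$, with Dirichlet form $\|\nabla f\|_\pi^2$, and Lipschitz functions belong to the domain of this form.

On $L^2(\mathrm{Law}(X)\otimes\pi)$ the time shift of $X$ is unitary and commutes with $\mathcal L$. Let $\mu(d\omega,d\gamma)$ be the joint spectral measure of $\eta_0$, where $e^{i\omega}$ corresponds to the shift and $\gamma\ge0$ to $-\mathcal L$. Angles are represented by their value of smallest modulus. Then
$$E\langle\eta_0(Y_0^\pi),\eta_k(Y^\pi_u)\rangle=\int e^{ik\omega}e^{-\gamma|u|}d\mu,\qquad\int(1+\gamma)\,d\mu=v_1(1)<\infty .$$
For $s>0$, the Poisson kernel satisfies, with universal constants,
$$p(s,\omega):=\sum_{k\in\mathbb Z}e^{-s|k|+ik\omega}=\frac{1-e^{-2s}}{(1-e^{-s})^2+4e^{-s}\sin^2(\omega/2)}\asymp\frac{s\wedge1}{(s\wedge1)^2+\omega^2}.$$
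Summing the series in (5) gives the following formula.

**Lemma 3.1.** *With $s:=\min\{1,\lambda(1+\gamma)\}$,*
$$V(\lambda)=\lambda\int p(\lambda(1+\gamma),\omega)\,d\mu\asymp\int\frac{\lambda s}{s^2+\omega^2}\,d\mu .\tag{9}$$

Define the stationary sequences
$$\zeta_t:=\eta_{t+1}(Y^\pi_{\lambda t}),\qquad S_t:=\lambda\sum_{i\ge0}e^{-\lambda i}\zeta_{t-1-i}.$$
They satisfy $\|\zeta_t\|_2=\sigma$ and
$$S_{t+1}=e^{-\lambda}S_t+\lambda\zeta_t .\tag{10}$$

**Lemma 3.2.** *We have*
$$\tfrac12V(\lambda)\le\|S_t\|_2^2\le V(\lambda),\qquad\lambda\sigma\le2\sqrt{V(\lambda)},\qquad\Big\|\lambda\sum_{t=0}^{j-1}\zeta_t\Big\|_2\le(2+\lambda j)\sqrt{V(\lambda)} .$$

*Proof.* Expanding the square gives $\|S_t\|_2^2=\lambda V(\lambda)/(1-e^{-2\lambda})$, which proves the first claim. The second follows from (10). For the third, sum (10) to obtain
$$\lambda\sum_{t=0}^{j-1}\zeta_t=S_j-S_0+(1-e^{-\lambda})\sum_{t=0}^{j-1}S_t .\qquad\square$$

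**Lemma 3.3.** *The assertions of Corollary 2.7 hold with $\sqrt{V(\lambda)}$ in place of $\mathcal E(\lambda)$.*

*Proof.* Let $F_n(\omega):=|n^{-1}\sum_{t=1}^ne^{it\omega}|^2$. Then $v(n)=\int F_n\,d\mu$ and $v_1(n)=\int(1+\gamma)F_n\,d\mu$. We have $F_n\le C/(1+n^2\omega^2)$, and $F_n\ge c$ when $n\le\max\{1,1/|\omega|\}$. Hence, for $\alpha\in\{0,1\}$,
$$\sum_{n\le1/\lambda}n^\alpha F_n(\omega)\ge c(\lambda+|\omega|)^{-1-\alpha}.$$
Since $\lambda\le s\le\lambda(1+\gamma)$, we also have
$$\frac1{1+\gamma}\cdot\frac{\lambda^2}{\lambda^2+\omega^2}\le\frac{\lambda s}{s^2+\omega^2}\le\frac{2\lambda^{1+\alpha}(1+\gamma)^\alpha}{(\lambda+|\omega|)^{1+\alpha}} .\tag{11}$$
These inequalities give the upper bounds in (b) and (c). The lower bound in (c) is in Lemma 3.2. We turn to the remaining assertions.

(a) The last integrand in (9) is at most $1$ and tends to $1_{\{\omega=0\}}/(1+\gamma)$ as $\lambda\to0$. Also $F_n\to1_{\{\omega=0\}}$ boundedly. Both conditions are therefore equivalent to $\mu(\omega=0)=0$. For ergodic $X$, the mean ergodic theorem gives $v(n)\to0$.

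(b) Suppose that $V(\lambda)/\lambda$ is bounded, and integrate it against $d\lambda/\lambda$ over $[1/(2n^2),1/n]$. If $1+\gamma\le n$, the range of $\lambda(1+\gamma)$ contains $[1/(2n),1/n]$, and
$$\int_{1/(2n)}^{1/n}\frac{ds}{s^2+\omega^2}\ge cnF_n(\omega).$$
Thus $n\int_{\{1+\gamma\le n\}}F_n\,d\mu\le C\ln(2n)$. The remaining part of $v(n)$ is at most $\mu(1+\gamma>n)\le v_1(1)/n$.

(c) Let $I:=\int(1+\gamma)\omega^{-2}d\mu\in[0,\infty]$. The last integrand in (9), divided by $\lambda^2$, is bounded by $(1+\gamma)/\omega^2$ and converges to it. By Fatou's lemma, $V(\lambda)=O(\lambda^2)$ if and only if $I<\infty$.

Likewise, $n^2F_n=\sin^2(n\omega/2)/\sin^2(\omega/2)$ is at most $C/\omega^2$. Its Cesàro means tend to $1/(2\sin^2(\omega/2))$, read as $+\infty$ at $\omega=0$. So $n^2v_1(n)$ is bounded if and only if $I<\infty$.

(d) The norms $\|(1-\mathcal L)^{\alpha/2}f\|_\pi$, for $\alpha=-1,0,1$, are equivalent on the given space. Hence
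$$v_1(n)\asymp v(n)\asymp\int\frac{F_n}{1+\gamma}\,d\mu\le CV(1/n),$$
where the last step uses (11). This proves necessity. Sufficiency follows from (c). $\square$

The next lemma covers the setting of [1]. There $X_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)\in L^2$ with i.i.d. $\varepsilon_i$, and $H$ is also $L$-Lipschitz in $x$. Put $\mathcal G_n:=\sigma(\varepsilon_i,i\le n)$ and $\mathcal G_n^+:=\sigma(\varepsilon_i,i>n)$. Conditional $L$-mixing of order $(2,4)$ entails $\sum_{k\ge1}\Upsilon_k<\infty$ almost surely, where
$$\Upsilon_k:=\sup_{t\ge k}E^{1/2}\big[\,|X_t-E[X_t|\mathcal G^+_{t-k}\vee\mathcal G_0]|^2\,\big|\,\mathcal G_0\big].$$

**Lemma 3.4.** *In this setting the covariance condition of Theorem 2.6(b) holds.*

*Proof.* Let $d_k:=\|X_k-E[X_k|\mathcal G_0^+]\|_2$. As $t\to\infty$, the variable under the supremum in $\Upsilon_k$ tends to $d_k$ in $L^2$. Indeed, it equals $d_k$ for large $t$ when $g$ depends on finitely many coordinates, and the general case follows by $L^2$ approximation of $g$. Hence $d_k\le\Upsilon_k$ almost surely, so $\sum_kd_k<\infty$.

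The variable $\eta_0(\theta)$ is centred and independent of $\mathcal G_0^+$, and $\|\eta_0(\theta)\|_2\le L\|X_0\|_2$. For $k\ge1$ it follows that
$$|E\langle\eta_0(\theta),\eta_k(\theta')\rangle|=\big|E\big\langle\eta_0(\theta),H(\theta',X_k)-H(\theta',E[X_k|\mathcal G_0^+])\big\rangle\big|\le L^2\|X_0\|_2\,d_k .$$
For $k=0$ take $c_0:=L^2\|X_0\|_2^2$. $\square$

## 4 Stability properties of the recursive schemes

Assumptions 2.1–2.3 are in force, and $\lambda\le\min\{1/2,a/(2L^2)\}$ unless stated otherwise. We may realize $\sqrt\lambda\,\xi_{t+1}$ as $B_{\lambda(t+1)}-B_{\lambda t}$, with $B$ independent of $(\theta_0,X)$. Put $K:=8RL/a$ and $b:=a/4$. Every statement about (1) also applies to (2), which is the case $H=h$.

**Lemma 4.1.** *If $|\theta-y|\ge K$ or $|y|\ge R+K$, then*
$$\langle\theta-y,H(\theta,x)-H(y,x)\rangle\ge\tfrac a2|\theta-y|^2,\tag{12}$$
*and one step of (1) multiplies the distance between $\theta$ and $y$ by at most $e^{-b\lambda}$. In all cases the factor is at most $e^{L\lambda}\le2$.*

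*Proof.* The part of $[\theta,y]$ inside $\mathbb B(R)$ has length at most $2R$. Splitting the segment bounds the scalar product below by $a|\theta-y|^2-4RL|\theta-y|$. This gives (12) when $|\theta-y|\ge K$. If $|\theta-y|<K$ and $|y|\ge R+K$, then (3) applies directly.

Under (12), the squared distance is multiplied by at most $1-a\lambda+L^2\lambda^2\le e^{-2b\lambda}$. The last claim follows from Assumption 2.1. $\square$

We need two facts about (4). First, $|\phi_u(y)-\phi_u(0)|\ge e^{-Lu}|y|$, so Gronwall's lemma yields
$$\inf_{u\le T'}|\phi_u(y)|\ge e^{-LT'}|y|-e^{LT'}\Big(|h(0)|T'+\sqrt2\sup_{u\le T'}|B_u|\Big).\tag{13}$$
Second, since $h$ is Lipschitz, $\phi_1(y)$ has a density bounded by a constant independent of $y$. This follows from the Gaussian upper bound in [8]. Consequently, for any solution $Y$ of (4), the densities of $Y_u$, $u\ge1$, are uniformly bounded.

The iterate $\theta_k$ is correlated with future data, whereas the diffusion is independent of all the data. The next lemma lets us transfer an error estimate from the second point to the first. It takes the place of a mixing condition.

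**Lemma 4.2.** *Let $f:\mathbb R^d\to[0,\infty)$ be $\ell$-Lipschitz, let $0<\epsilon\le\ell$, and let $K_1,R_1>0$. Define*
$$f^*(y):=\sup_{|z|\le K_1}\big(f(y+z)-\epsilon|z|\big).$$
*Then*
$$\int_{\mathbb B(R_1)}(f^*)^2\,dy\le(6\ell/\epsilon)^d\int_{\mathbb B(R_1+2K_1)}f^2\,dy .$$

*Proof.* For $s>0$ put $A_s:=\{f>s\}\cap\mathbb B(R_1+2K_1)$. Suppose that $|y|\le R_1$ and $f^*(y)>s$. By continuity there is $z$ with $0<|z|\le K_1$ and $f(y+z)>s+\epsilon|z|$.

The ball of radius $\epsilon|z|/\ell$ about $y+z$ then lies in $A_s$. It also lies in the ball of radius $2|z|$ about $y$. Hence the Hardy–Littlewood maximal function of $1_{A_s}$ is at least $(\epsilon/(2\ell))^d$ at $y$. The weak $(1,1)$ inequality, with constant $3^d$, gives
$$\mathrm{Leb}\{y\in\mathbb B(R_1):f^*(y)>s\}\le(6\ell/\epsilon)^d\,\mathrm{Leb}(A_s).$$
Integrate against $2s\,ds$. $\square$

Set $\epsilon:=1/6$. Iterating Assumption 2.3, we can fix $T\ge1$ such that
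$$e^{-bT+L+b}\le\epsilon,\qquad\|\phi_u(y)-\phi_u(y')\|_2\le\epsilon|y-y'|\quad\text{for all }u\ge T .$$
Let $n:=\lceil T/\lambda\rceil$ and $\ell:=e^{L(T+1)}$.

For $0\le j\le n$, let $\Psi_{k,j}(y)$ be the result of $j$ steps of (1), started from $y$ at time $k$. Let $\Phi_{k,j}(y)$ be the solution of (4) at time $\lambda(k+j)$, started from $y$ at time $\lambda k$. Both maps are $\ell$-Lipschitz. The law of the random field $G_{k,j}:=\Psi_{k,j}-\Phi_{k,j}$ does not depend on $k$. Put $g_j(y):=E|G_{0,j}(y)|^2$.

**Lemma 4.3.** *For $j\le n$, we have $\int g_j\,d\pi\le C(V(\lambda)+\lambda^2)$. Under (8), also $g_j(y)\le C\lambda(1+|y|^2)$ for all $y$.*

*Proof.* Let $Y$ solve (4), with $Y_0\in L^2$ independent of $(X,B)$. Write
$$N_j:=\lambda\sum_{i=0}^{j-1}\eta_{i+1}(Y_{\lambda i}),\qquad Q_j:=\int_0^{\lambda j}h(Y_u)\,du-\lambda\sum_{i=0}^{j-1}h(Y_{\lambda i}).$$
Subtracting the two dynamics gives
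$$G_{0,j}(Y_0)=-\lambda\sum_{i=0}^{j-1}\big[H(\Psi_{0,i}(Y_0),X_{i+1})-H(Y_{\lambda i},X_{i+1})\big]-N_j+Q_j .$$
By Minkowski's inequality and the discrete Gronwall lemma,
$$\max_{j\le n}\|G_{0,j}(Y_0)\|_2\le\ell\max_{j\le n}\big(\|N_j\|_2+\|Q_j\|_2\big).$$

Let $Y_0\sim\pi$. Lemma 3.2 gives $\|N_j\|_2\le(T+3)\sqrt{V(\lambda)}$. Next write $Q_j=\int h(Y_u)\,\mathfrak m(du)$. The signed measure $\mathfrak m$ has total mass zero. Its distribution function $F$ vanishes outside $[0,\lambda j]$ and satisfies $|F|\le\lambda$.

For $\gamma>0$, the Fourier transform of $e^{-\gamma|u|}$ is $2\gamma/(\gamma^2+w^2)\le2\gamma/w^2$. Plancherel's theorem therefore gives
$$\iint e^{-\gamma|u-u'|}\,\mathfrak m(du)\,\mathfrak m(du')\le2\gamma\int F^2\,du\le2\gamma\lambda^3j .$$
For $\gamma=0$ the left side vanishes. Integrating against the spectral measure of $h$ for $-\mathcal L$ yields
$$\|Q_j\|_2^2\le2\lambda^3j\,\|\nabla h\|_\pi^2\le2dL^2(T+1)\lambda^2 .$$
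This proves the first claim.

Now let $Y_0=y$. For $u\le T+1$ we have $\|Y_u\|_2\le C(1+|y|)$, and increments over one step have $L^2$ norm at most $C\sqrt\lambda(1+|y|)$. Hence $\|Q_j\|_2\le C\sqrt\lambda(1+|y|)$. Conditioning on $B$ and using (8) gives $\|N_j\|_2^2\le C\lambda^2j\,\Gamma(1+|y|^2)$. This proves the second claim. $\square$

**Lemma 4.4.** *Let $Y$ solve (4), with $(\theta_0,Y_0)$ square-integrable and independent of $(X,B)$. Suppose that $\int g_j\,d\pi\le\mathfrak g$ and $Eg_j(Y_{\lambda k})\le\mathfrak g$ for all $j\le n$ and $k\ge0$. Then*
$$\|\theta_t-Y_{\lambda t}\|_2\le C\sqrt{\mathfrak g}+Ce^{-c\lambda t}\|\theta_0-Y_0\|_2,$$
*where $c,C$ depend only on $U,L,a,R$.*

*Proof.* Put $D_t:=\theta_t-Y_{\lambda t}$. Fix $k$, write $\theta:=\theta_k$ and $y:=Y_{\lambda k}$, and drop the index $k$ from $\Psi,\Phi,G$. We use two independence properties:

- $y$ is independent of the fields $G_j$;
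- $(\theta,y)$ is independent of the increments of $B$ after time $\lambda k$.

We also have two decompositions,
$$D_{k+j}=\Psi_j(\theta)-\Psi_j(y)+G_j(y)=\Phi_j(\theta)-\Phi_j(y)+G_j(\theta).\tag{14}$$
The first gives
$$\|D_{k+j}\|_2\le\ell\|D_k\|_2+\sqrt{\mathfrak g},\qquad j\le n .\tag{15}$$

Now let $k\ge n$, so that $y$ has a bounded density. Set $K_1:=1+2K/\epsilon$. By (13), choose $R_1$ such that a solution started outside $\mathbb B(R_1)$ visits $\mathbb B(R+K+1)$ within time $T+1$ with probability at most $\epsilon^2/\ell^2$. Let $A$ be the event that $|y|>R_1$ and that $Y$ visits $\mathbb B(R+K+1)$ during $[\lambda k,\lambda(k+n)]$. We distinguish three cases.

*Case 1: $|D_k|>K_1$.* Lemma 4.1 and induction give
$$|\Psi_n(\theta)-\Psi_n(y)|\le\max\{2K,e^{-bT}|D_k|\}\le\epsilon|D_k| .$$

*Case 2: $|D_k|\le K_1$ and $|y|>R_1$.* Let
$$\tau:=\lambda\,\#\{0\le j<n:|\Psi_j(y)|<R+K\},\qquad Z:=\lambda\sum_{j=0}^{n-1}|G_j(y)| .$$
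By Lemma 4.1,
$$|\Psi_n(\theta)-\Psi_n(y)|\le e^{-bT+(L+b)\tau}|D_k| ,$$
which is at most $\epsilon|D_k|$ if $\tau\le1$. Outside $A$, every index counted in $\tau$ has $|G_j(y)|>1$, so $\tau\le Z$. On $A$, or when $Z>1$, we use the Lipschitz bound instead. Altogether,
$$|\Psi_n(\theta)-\Psi_n(y)|\le\epsilon|D_k|+\ell|D_k|1_A+\ell K_1Z .$$

*Case 3: $|D_k|\le K_1$ and $|y|\le R_1$.* The function $f:=|G_n|$ is $2\ell$-Lipschitz. In the notation of Lemma 4.2,
$$|G_n(\theta)|\le\epsilon|D_k|+f^*(y).$$
The point $y$ is independent of $f$ and has a bounded density, while the density of $\pi$ is bounded below on balls. Lemma 4.2 therefore gives
$$E\big[f^*(y)^21_{\{|y|\le R_1\}}\big]\le C\int_{\mathbb B(R_1+2K_1)}g_n(z)\,dz\le C\mathfrak g .$$

Use the first decomposition in (14) in Cases 1 and 2, and the second in Case 3. Then, almost surely,
$$|D_{k+n}|\le\epsilon|D_k|+\ell|D_k|1_A+|\Phi_n(\theta)-\Phi_n(y)|+|G_n(y)|+\ell K_1Z+f^*(y)1_{\{|y|\le R_1\}} .$$
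Conditioning on $(\theta,y)$ shows that each of the first three terms has $L^2$ norm at most $\epsilon\|D_k\|_2$. Each of the others has norm at most $C\sqrt{\mathfrak g}$. Thus
$$\|D_{k+n}\|_2\le\tfrac12\|D_k\|_2+C\sqrt{\mathfrak g}.$$
Iterate over $k=n,2n,\dots$, and use (15) for the first and last blocks. Since $\lambda n\le T+1$, the lemma follows. $\square$

*Proof of Theorem 2.5.* Couple $Y_0\sim\pi$ optimally with $\theta_0$, independently of $(X,B)$. The resulting solution $Y$, extended to negative times, is a version of $Y^\pi$. Write $w:=W_2(\mathrm{Law}(\theta_0),\pi)$. Lemmas 4.3 and 4.4, applied to $H$ and then to $h$, give
$$\|\theta_t-Y_{\lambda t}\|_2\le C\big(\sqrt{V(\lambda)}+\lambda+e^{-c\lambda t}w\big),\qquad\|\bar\theta_t-Y_{\lambda t}\|_2\le C\big(\lambda+e^{-c\lambda t}w\big).\tag{16}$$
By Lemma 3.2, $\lambda\le2\sqrt{V(\lambda)}/\sigma$. This proves (7) and the upper bound in (6).

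If $\mathrm{Law}(\theta_0)\le M\pi$, then $E|\theta_t-\bar\theta_t|^2$ is at most $M$ times its value for the initial law $\pi$. For that initial law $w=0$, which gives the last assertion.

For the lower bound, put $\Delta_t:=\theta_t-\bar\theta_t$. Then
$$\Delta_{t+1}=e^{-\lambda}\Delta_t-\lambda\zeta_t+\lambda r_t,\tag{17}$$
where
$$r_t:=\frac{1-e^{-\lambda}}\lambda\Delta_t-\big[H(\theta_t,X_{t+1})-H(\bar\theta_t,X_{t+1})\big]-\big[\eta_{t+1}(\bar\theta_t)-\eta_{t+1}(Y_{\lambda t})\big].$$
We have $|r_t|\le(1+L)|\Delta_t|+2L|\bar\theta_t-Y_{\lambda t}|$. By (16),
$$\limsup_t\|r_t\|_2\le C(\mathcal E(\lambda)+\lambda).$$
Adding (10) and (17) gives
$$\Delta_{t+1}+S_{t+1}=e^{-\lambda}(\Delta_t+S_t)+\lambda r_t .$$
Hence $\limsup_t\|\Delta_t+S_t\|_2\le C(\mathcal E(\lambda)+\lambda)$, and Lemma 3.2 yields
$$\sqrt{V(\lambda)}\le C(\mathcal E(\lambda)+\lambda).$$
Finally, solving (17) for $\lambda\zeta_t$ gives $\lambda\sigma\le C\mathcal E(\lambda)+C\lambda^2$. So $\lambda\le C\mathcal E(\lambda)$ for all $\lambda\le\lambda_0$, provided $\lambda_0$ is small enough. This completes the proof. $\square$

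Corollary 2.7 follows from Theorem 2.5 and Lemma 3.3.

*Proof of Theorem 2.6.* (a) Take $Y_0=\theta_0$. By (12), $\langle y,h(y)\rangle\ge a|y|^2/4-C$, so Itô's formula gives $\sup_u\|Y_u\|_2<\infty$. The second part of Lemma 4.3 allows $\mathfrak g=C\lambda$ in Lemma 4.4. Apply that lemma to both recursions and use the triangle inequality.

(b) Here $\lambda\le a/L^2\le1/L$. Define $S_0':=0$ and
$$S'_{t+1}:=(1-L\lambda)S'_t+\lambda\eta_{t+1}(\bar\theta_t).$$
The process $\bar\theta$ is independent of $X$, so
$$\|S'_t\|_2^2\le\lambda^2\Gamma\sum_{j\ge0}(1-L\lambda)^{2j}\le\lambda\Gamma/L .$$
The variable $Z_t:=\Delta_t+S_t'$ satisfies
$$\begin{aligned}Z_{t+1}={}&Z_t-\lambda\big[H(\theta_t,X_{t+1})-H(\theta_t-Z_t,X_{t+1})\big]\\&-\lambda\big[H(\bar\theta_t-S'_t,X_{t+1})-H(\bar\theta_t,X_{t+1})\big]-L\lambda S'_t .\end{aligned}$$
Since $1-2a\lambda+L^2\lambda^2\le(1-a\lambda/2)^2$, condition (3) gives
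$$|Z_{t+1}|\le(1-a\lambda/2)|Z_t|+2L\lambda|S'_t| .$$
Therefore $\|\Delta_t\|_2\le(1+4L/a)\sqrt{\lambda\Gamma/L}\le5\sqrt{L\Gamma\lambda}/a$. $\square$

## 5 Examples

**Example 5.1 (convex and nearly convex potentials).** Let Assumptions 2.1 and 2.2 hold. There is $\kappa>0$, depending only on $d,a,L,R,|h(0)|$, such that Assumption 2.3 holds whenever $U+\kappa|\cdot|^2/2$ is convex. As in [5], the idea is to let the noise carry the flow into the contracting region.

By (13), choose $R_2$ such that a solution started at norm at least $R_2$ stays outside $\mathbb B(R+K)$ for one unit of time with probability at least $1/2$. From any starting point, the norm is at least $R_2$ at some time in $[0,1]$ if
$$\sqrt2|B_1|>(2+L)R_2+|h(0)|.$$
By the strong Markov property, $\phi_u(y)$ spends a unit subinterval of $[0,2]$ outside $\mathbb B(R+K)$ with probability at least some $q>0$. This $q$ depends only on the listed constants.

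During that subinterval, $|\phi_u(y)-\phi_u(y')|$ contracts at rate $a/2$, by (12). At all other times it grows at rate at most $\kappa$. Hence
$$E|\phi_2(y)-\phi_2(y')|^2\le e^{4\kappa}(1-q+qe^{-a})|y-y'|^2 ,$$
and the factor is less than $1$ for small $\kappa$. Monmarché [9] gives further criteria for this kind of contraction without convexity.

**Example 5.2 (finite data sets).** Let $X_0$ be uniform on $\{1,\dots,N\}$, and let Assumptions 2.1–2.3 hold. Then Corollary 2.7(d) applies to every stationary order of visiting the data.

Sampling with replacement gives $\mathcal E(\lambda)\asymp\sqrt\lambda$. Cyclic passes and random reshuffling become stationary after a uniform time shift. In both, the $\eta_t$ sum to zero over each complete pass, so $v_1(n)=O(n^{-2})$ and $\mathcal E(\lambda)\asymp\lambda$. The benefit of reshuffling for strongly convex problems was studied in [13].

*Proof of Theorem 2.8.* The kernel in (9) is large when a temporal frequency $\omega$ of the data matches $\lambda\gamma$. We arrange for about $\ln(1/\lambda)$ components of the noise to match at once.

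*Construction.* For $j\ge1$ put
$$\omega_j:=4^{-j},\qquad\beta_j:=2^{-1-j/2},\qquad q_j:=(\sqrt2-1)2^{-j/2}.$$
Then $\sum_jq_j=1$ and $(q_j\beta_j)^2/2=c_*\omega_j$ for a constant $c_*>0$. Set $\nu_j:=2^{l-j}$ if $3l/4<j\le l$ for some $l\in\{4,16,64,\dots\}$, and $\nu_j:=1$ otherwise. Since $\nu_j\le2^{j/3}$, we have $\beta_j\nu_j\le1/2$.

Let $Z_j(t)$, $j\ge1$, be independent stationary Markov chains on the unit circle of $\mathbb C$. At each step $Z_j$ is multiplied by $e^{i\omega_j}$ with probability $e^{-\omega_j^2}$, and is otherwise redrawn uniformly. Let $J_t$ be i.i.d. with law $(q_j)$, independent of these chains. Define
$$X_t:=(J_t,Z_{J_t}(t))\in\mathbb R^3,\qquad H(\theta,(j,z)):=\theta+\beta_j\,\mathrm{Re}(ze^{i\nu_j\theta}).$$
Extend $H$ to all of $\mathbb R\times\mathbb R^3$ by projecting $z$ onto the unit disc, interpolating linearly between integers $j$, and keeping it constant in $j$ for $j\le1$.

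Then $H$ is jointly Lipschitz, $1/2\le\partial_\theta H\le3/2$, and $h(\theta)=\theta$. Each chain is determined by the time and value of its last redrawing, so $X$ is a causal function of an i.i.d. sequence. All its moments are finite. For $k\ne0$,
$$E[\eta_0(\theta)\eta_k(\theta')]=c_*\sum_j\omega_je^{-\omega_j^2|k|}\cos\big(\omega_jk+\nu_j(\theta'-\theta)\big).\tag{18}$$
For $k=0$ and $\theta=\theta'$, the left side exceeds the right by the constant $w_0:=\frac12\sum_jq_j(1-q_j)\beta_j^2\ge0$.

*Variance at a fixed parameter.* Put $z_j:=e^{-\omega_j^2+i\omega_j}$. Summing (18) gives
$$\mathrm{Var}\Big(\sum_{t=1}^nH(\theta,X_t)\Big)=nw_0+c_*\sum_j\omega_jA_j,$$
where
$$A_j:=\sum_{|k|<n}(n-|k|)e^{-\omega_j^2|k|}\cos(\omega_jk)=n\,p(\omega_j^2,\omega_j)-2\,\mathrm{Re}\frac{z_j(1-z_j^n)}{(1-z_j)^2}.$$
We have $A_j\le n^2$, $p(\omega_j^2,\omega_j)\le C$ and $|1-z_j|\ge c\omega_j$. Thus $A_j\le Cn+C\min\{n^2,\omega_j^{-2}\}$. Since the $\omega_j$ are geometric, $\sum_j\omega_jA_j\le Cn$, as required.

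*Tracking error.* Here $Y^\pi$ is an Ornstein–Uhlenbeck process, and $Y_u^\pi-Y_0^\pi$ is centred Gaussian with variance $2(1-e^{-|u|})$. Therefore
$$Ee^{i\nu_j(Y^\pi_u-Y^\pi_0)}=e^{-\nu_j^2(1-e^{-|u|})}=Ee^{-|u|N_j},$$
where $N_j$ is Poisson with mean $\nu_j^2$. By (5) and (18),
$$V(\lambda)=\lambda w_0+c_*\lambda\sum_j\omega_j\,E\,p\big(\lambda(1+N_j)+\omega_j^2,\omega_j\big),$$
and every term is nonnegative.

Take $\lambda=4^{-l}$ with $l\in\{4,16,64,\dots\}$, and let $3l/4<j\le l$. Then $\lambda\nu_j^2=\omega_j$. The event $\nu_j^2/2\le1+N_j\le4\nu_j^2$ has probability at least a universal $c>0$. This follows from Chebyshev's inequality when $\nu_j\ge4$, and is clear for $\nu_j\in\{1,2\}$.

On this event the first argument of $p$ lies in $[\omega_j/2,5\omega_j]$, so $p\ge c/\omega_j$. Each of the $l/4$ indices thus contributes at least $c\lambda$. Hence $V(\lambda)\ge c\lambda\ln(1/\lambda)$ along this sequence, and Theorem 2.5 completes the proof. $\square$

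## 6 Further questions

The constants in Theorem 2.5 may grow exponentially with $d$, partly because of Lemma 4.2. Only Theorem 2.6(b) has a constant with no explicit dependence on the dimension. It would be useful to know how much of this growth is necessary when the sample gradients are not monotone.

We have also not treated the relaxation of (3) suggested in [1], in which the modulus $a(x)$ has positive mean but may vanish, even far from the origin. Cases 1 and 2 of Lemma 4.4 use a uniform modulus there.
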